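\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tL}{\tilde\Lambda}

\title{Kalikow decomposition for simulating neuronal networks\\
with independent random weights beyond absolute summability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms based on Kalikow decomposition simulate one neuron without simulating the network around it. Their cost is governed by the absolute values of the synaptic weights, so it is not bounded for balanced networks, where a neuron has $K$ inputs of size $1/\sqrt K$ with random signs. We remove this obstacle by averaging over the weights. We work on a finite time interval, from an empty past, with bounded synaptic signals and a smooth rate function that is bounded above and away from zero. The weights are independent and need only satisfy Kolmogorov's three-series condition, uniformly over the neurons. We prove that the averaged law of such a network is exactly the law of a sparse network of modified neurons. This constructs the infinite network. It also gives an algorithm that samples the averaged law of one spike train without error. Its expected cost is bounded independently of the size, the geometry and the degrees of the network, by the exponential of a polynomial in the duration and the coupling strength.

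For a standard model with random signs and an increasing rate function, we show that averaging is essential. In the complete network on $K+1$ neurons, an algorithm that reads given weights one at a time must read order $K^2$ of them to simulate one neuron, even approximately. If the $n$-th largest weight of each neuron has order $n^{-\vartheta}$, with $\vartheta>1/2$, then the usual construction by thinning has an infinite volume limit in probability if and only if $\vartheta\ge1$. The new algorithm works for all $\vartheta>1/2$.
\end{abstract}

\section{Introduction}

The spike trains of a neuronal network are commonly modelled by a multivariate point process, in which the firing rate of a neuron is a function of a weighted sum of the signals it receives. Ogata's algorithm \cite{Oga} simulates such a process exactly, but it has to follow every neuron. This is prohibitive when the network is very large and only a few neurons are of interest.

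Kalikow decomposition \cite{Kal} offers another route. Each neuron consults a small random set of other neurons, and one explores these dependencies backward in time, as in the clan of ancestors method \cite{FFG}. For neuronal networks this was developed in discrete time in \cite{GL,ORB} and in continuous time in \cite{HL}. Phi, Muzy and Reynaud-Bouret \cite{PMR} turned it into an event-scheduling algorithm for one neuron of an infinite network, with realistic brain models as their motivation. They asked how widely such decompositions exist. Further classes of processes are treated in \cite{PLR,GM}. In these works the interactions are given in advance and have finite range or are absolutely summable. (For existence results with certain deterministic weights that are not uniformly summable, see \cite{Pap}.)

A central model of theoretical neuroscience lies outside this framework. In the random networks of Sompolinsky, Crisanti and Sommers \cite{SCS}, a neuron has $K$ inputs with independent centred weights of size $1/\sqrt K$. We call such networks \emph{balanced}. The total input has order one only because of cancellations, since the absolute values of the weights add up to order $\sqrt K$. The limit $K\to\infty$ has been studied rigorously for related diffusion and rate models, from \cite{BAG} to \cite{AH,Tou}, and it can be approximated by Monte Carlo methods \cite{EO}. For exact simulation, the closest published work we know is Lu's Householder Dice \cite{Lu}. It runs a discrete time dynamics on a Gaussian or Haar matrix without generating the matrix. It relies on rotation invariance and simulates all the coordinates, so its cost grows linearly with their number.

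We consider networks with independent random weights, on a finite time interval and from an empty past. The signals are bounded, and the rate function is smooth, bounded and bounded away from zero. In this setting we give an algorithm which
\begin{itemize}
\item samples exactly the law of one spike train, averaged over the weights, at an expected cost that is bounded independently of the network size and of the number of synapses per neuron;
\item allows any geometry, any coupling strength and any weight distributions for which the series defining the inputs converge, in a sense that is uniform over the neurons;
\item constructs infinite networks whose weights are square summable but not summable.
\end{itemize}
We also prove, on a model with random signs, that no algorithm reading given weights can do the same.

Several ingredients are classical. Leaving the weights undrawn is the principle of deferred decisions used in \cite{Lu}. The averaged likelihood factorizes over the rows of the weight matrix, as in \cite{BAG}. Randomized telescoping sums are familiar from unbiased estimation \cite{RG}, and the role of smoothness from Bernoulli factories \cite{HNP}. Cavity and two-replica arguments come from spin glass theory, where square summable random interactions go back to \cite{KS}. The main new ingredient is Proposition~\ref{prop:sparse}. It replaces a dense random vector of weights, without error, by a sparse vector together with a single partial derivative.

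Section~\ref{sec:model} describes the model and its classical simulation. The decomposition is given in Section~\ref{sec:kal}, and the algorithm and the main theorems in Section~\ref{sec:alg}. Section~\ref{sec:ill} applies them to balanced networks and states the lower bounds. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Event-scheduling simulation of random networks}
\label{sec:model}

Let $\I$ be a finite or countable set of neurons and let $T>0$. The spike train $N_i$ of neuron $i$ is a point process on $[0,T]$, and there are no spikes before time $0$. Given the weights $W=(w_{ij})$, the conditional intensity of $N_i$ is
\begin{equation}\label{eq:model}
\phi(u_i(t)),\qquad u_i(t)=\sum_{j\in\I}w_{ij}\,x_{ij}(t).
\end{equation}
We make three assumptions throughout.
\begin{enumerate}
\item[(A1)] The \emph{signal} $x_{ij}(t)\in[-1,1]$ is a measurable function of $t$ and of the spikes of $i$ and $j$ in $[0,t)$.
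\item[(A2)] The function $\phi$ is $C^5$ with bounded derivatives. There are $M,\delta>0$ such that $f=\phi/M$ satisfies $2\delta\le f\le1-2\delta$.
\item[(A3)] The weights are independent. There are $\Gamma\ge1$ and probability distributions $\lambda_i$ on $\I$ such that
\[
p_{ij}:=\big|\E(w_{ij}\one_{|w_{ij}|\le1})\big|+\E(w_{ij}^2\wedge1)\le\Gamma\lambda_i(j)
\qquad\text{for all }i,j.
\]
\end{enumerate}

After rescaling, (A1) covers the clipped spike counts of \cite{PMR}. It also allows delays, and a reset at the last spike of $i$ as in \cite{GL}. Assumption (A2) covers the logistic function plus a positive spontaneous rate, with any gain.

Assumption (A3) just says that $\sup_i\sum_jp_{ij}<\infty$. By Kolmogorov's three-series theorem, $\sum_jp_{ij}<\infty$ if and only if $\sum_jw_{ij}x_j$ converges almost surely for every deterministic $x\in\{0,1\}^{\I}$. So (A3) is the uniform version of the requirement that the input be defined for each fixed pattern of activity. Since $p_{ij}\le|\E w_{ij}|+2\E w_{ij}^2$, it holds when
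\[
\sup_i\sum_j\big(|\E w_{ij}|+\operatorname{Var}w_{ij}\big)<\infty .
\]
This includes uniformly summable deterministic weights. It also includes balanced networks, dense or diluted, with $\Gamma$ independent of $K$. Moments are not needed: $K$ Cauchy weights of scale $1/K$ also satisfy (A3) uniformly in $K$.

For a finite set $\Lambda\subset\I$, the network \emph{truncated at $\Lambda$} has signals $x^\Lambda_{ij}=x_{ij}\one_{j\in\Lambda}$. Every finite set of neurons containing $\Lambda$ then evolves autonomously. If $\I$ is finite, the choice $\Lambda=\I$ gives the network itself.

The classical simulation of a truncated network is by thinning \cite{Oga}. One first draws $W$. Each neuron receives an independent Poisson process of rate $M$, whose points are its \emph{candidates}. Each candidate carries an independent uniform variable $U$ on $[0,1]$. In chronological order, a candidate $t$ of neuron $i$ is accepted as a spike if $U\le f(u_i(t))$.

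We write $P^\Lambda_W$ for the law of the spikes given $W$, called the \emph{quenched} law, and $\PP^\Lambda$ for the joint law of weights and spikes. The law of the spikes under $\PP^\Lambda$ is the averaged, or \emph{annealed}, law. It is what one observes by generating a random network and running it once. It is the law that our algorithm samples.

\section{Kalikow decomposition}
\label{sec:kal}

A Kalikow decomposition writes a rule that depends on many inputs as a mixture of rules that depend on few. In \cite{PMR} the rule is the conditional intensity. Here successive decisions of a neuron are linked through its unknown weights. We therefore decompose the joint law of all these decisions, and the neighborhood is drawn once per neuron.

We first decompose the rate function.

\begin{lemma}\label{lem:levels}
Let $\pi_\ell=31\cdot32^{-\ell}$ for $\ell\ge1$. There are smooth functions $f_\ell:\R\to[\delta,1-\delta]$ and numbers $\beta_\ell\ge1$ such that
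\[
f=\sum_{\ell\ge1}\pi_\ell f_\ell,\qquad
\|f_\ell^{(r)}\|_\infty\le\delta\beta_\ell^{\,r}\quad(r\ge1),\qquad
\sum_{\ell\ge1}\pi_\ell\beta_\ell^4\le C,
\]
where $C$ depends only on $\delta$ and $\|f^{(5)}\|_\infty$.
\end{lemma}

Thus each candidate may draw an independent \emph{level} $\ell$ with law $\pi$ and use $f_\ell$ in place of $f$. This does not change the law of the network.

Fix a neuron $i$ with candidates $t_1<\dots<t_n$, where $n\ge1$, and levels $\ell_1,\dots,\ell_n$. Let $y_k=(x_{ij}(t_k))_j$ be its signals at time $t_k$, and suppose for the moment that they vanish outside a finite set. Put $f_{\ell,1}=f_\ell$ and $f_{\ell,0}=1-f_\ell$. For a vector of weights $z$, the likelihood of the first $k$ decisions $b_1,\dots,b_k\in\{0,1\}$ is
\begin{equation}\label{eq:F}
F_k(z)=\prod_{r\le k}f_{\ell_r,b_r}(z\cdot y_r),\qquad F_0=1 .
\end{equation}
For a finitely supported multi-index $\gamma\in\mathbb N^{\I}$, let $\partial^\gamma$ be the corresponding derivative in $z$ and $|\gamma|$ its order. Lemma~\ref{lem:levels} and Leibniz' rule give
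\begin{equation}\label{eq:B}
|\partial^\gamma F_k|\le B^{|\gamma|}F_k\le B^{|\gamma|},
\qquad\text{where }B=\beta_{\ell_1}+\dots+\beta_{\ell_n}.
\end{equation}

\begin{proposition}\label{prop:sparse}
Let $w=(w_{ij})_j$ be a row of weights satisfying (A3), and let $B\ge1$. There is a random triple $(Z,\alpha,\eta)$ with the following properties.
\begin{enumerate}[(i)]
\item The vector $Z\in\R^{\I}$ and the multi-index $\alpha$ are finitely supported, $|\eta|\le1/2$, and $\eta=0$ if $\alpha=0$.
\item For every smooth function $F$ of finitely many coordinates such that $\|\partial^\gamma F\|_\infty\le B^{|\gamma|}$ for all $\gamma$,
\begin{equation}\label{eq:sparse}
\E F(w)=\E\big(F(Z)+\eta B^{-|\alpha|}\partial^\alpha F(Z)\big).
\end{equation}
\item $\E3^{|\alpha|}\le2$, and the \emph{neighborhood} $V=\operatorname{supp}Z\cup\operatorname{supp}\alpha$ satisfies $\E|V|\le C\Gamma^2B^4$. The triple can be drawn in at most $C\Gamma^2B^4$ operations on average. Here $C$ is an absolute constant.
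\end{enumerate}
\end{proposition}

Operations are counted as explained in Section~\ref{sec:alg}. Both statements are proved in Appendix~\ref{app:sparse}. The vector $Z$ is obtained by drawing some inputs from $\lambda_i$ and enlarging their weights. Taken alone, it would give an approximation. The whole error of this approximation is a series of derivatives with small total mass, and $(\alpha,\eta)$ picks one term of that series.

The triple does not depend on $F$, so it can be drawn before the signals are known. Define
\begin{equation}\label{eq:H}
H_k(b_1,\dots,b_k)=F_k(Z)+\eta B^{-|\alpha|}\partial^\alpha F_k(Z).
\end{equation}
This quantity involves only the signals sent by $V$ at times $t_1,\dots,t_k$, so it also makes sense without truncation. By (i), by \eqref{eq:B} and by linearity,
\begin{equation}\label{eq:causal}
H_0=1,\qquad H_k\ge\tfrac12F_k(Z)>0,\qquad
\sum_{b_k\in\{0,1\}}H_k(b_1,\dots,b_k)=H_{k-1}(b_1,\dots,b_{k-1}).
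\end{equation}
The ratios $H_k/H_{k-1}$ are therefore the decision probabilities of a modified neuron that listens only to $V$. Formula \eqref{eq:sparse} becomes the Kalikow decomposition
\[
\E F_n(w)=\sum_{v\subset\I\text{ finite}}\PP(V=v)\;\E\big(H_n(b_1,\dots,b_n)\mid V=v\big).
\]
The law of the neighborhood depends on the candidates only through the number $B$, which belongs to neuron $i$ alone. This is what allows the decomposition to be simulated.

\section{Backward Forward algorithm}
\label{sec:alg}

Algorithm~\ref{alg} simulates the network of modified neurons. It follows the scheme of \cite{PMR}: before deciding on a candidate, it goes backward to obtain the spikes that are needed.

\begin{algorithm}[ht]
\caption{Backward Forward algorithm for a finite set $S$ of neurons}\label{alg}
\begin{algorithmic}[1]
\Procedure{Advance}{$i,t$}\Comment{finds the spikes of $i$ in $[0,t)$}
\If{$i$ is visited for the first time}
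\State Draw its candidates $t_1<\dots<t_n$ in $[0,T]$, their levels and their uniform variables
\State If $n\ge1$, draw the triple of Proposition~\ref{prop:sparse} for row $i$, with $B$ as in \eqref{eq:B}
\State Let $V_i$ be its neighborhood, with $V_i=\emptyset$ if $n=0$
\EndIf
\While{$i$ has an undecided candidate before $t$}
\State Let $t_k$ be the first one, and $U_k$ its uniform variable
\For{$j\in V_i\setminus\{i\}$}
\State \Call{Advance}{$j,t_k$}\Comment{Backward}
\EndFor
\State Compute the signals $x_{ij}(t_k)$ for $j\in V_i$
\State $b_k\gets\one\{U_k\le H_k(b_1,\dots,b_{k-1},1)/H_{k-1}(b_1,\dots,b_{k-1})\}$\Comment{Forward}
\EndWhile
\EndProcedure
\State Call \Call{Advance}{$i,T$} for each $i\in S$, and return the candidates of $S$ with $b_k=1$
\end{algorithmic}
\end{algorithm}

We count as one operation an elementary computation on real numbers, a table look-up, a uniform or Poisson draw, and the evaluation of a signal or of a derivative $f_\ell^{(r)}$. The law of the network is accessed through the following operations:
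\begin{itemize}
\item drawing from $\lambda_i$, evaluating $\lambda_i(j)$, or listing the next index in decreasing order of $\lambda_i$;
\item for the law $\mu$ of one weight, computing a truncated moment of order at most two, or drawing from $\mu(dw)$ or $w^2\mu(dw)$, normalized on an interval or on its complement.
\end{itemize}
For weights $\pm\sigma/\sqrt K$, for example, all these accesses are trivial.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There is a constant $C$, depending only on $\delta$ and $\|f^{(5)}\|_\infty$, such that the following holds for every finite $S\subset\I$, with
\[
D=C\,\Gamma^2(1+MT)^5 .
\]
\begin{enumerate}[(i)]
\item Algorithm~\ref{alg} ends almost surely. On average it visits at most $|S|e^D$ neurons and performs at most $D\min(|\I|,|S|e^D)$ operations.
\item When it is run with the signals $x^\Lambda$, its output has exactly the annealed law of $(N_i)_{i\in S}$ in the network truncated at $\Lambda$. In particular it is exact for every finite network.
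\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. No smallness condition is needed, because the backward steps follow decreasing times in a bounded interval. Note also that any prescribed finite set of weights can be sampled jointly with the spikes. It suffices to draw these weights first and to treat them as deterministic, which increases $\Gamma$ by at most $2$ per weight.

When $\I$ is infinite, the series in \eqref{eq:model} need not converge absolutely, and the signals depend on the weights. It is then not clear in advance that the network exists. The next theorem shows that it does, and that it is what the algorithm simulates. The notation $\Lambda\uparrow\I$ refers to the limit along finite sets ordered by inclusion.

\begin{theorem}\label{thm:infinite}
Assume (A1)--(A3). There is a joint law $\PP$ of the weights and of spike trains $(N_i)_{i\in\I}$ on $[0,T]$, with conditional laws $P_W$ given the weights, such that:
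\begin{enumerate}[(i)]
\item for every event $E$ involving finitely many spike trains, $\E\big(P_W^\Lambda(E)-P_W(E)\big)^2\to0$ as $\Lambda\uparrow\I$;
\item the finite partial sums in \eqref{eq:model} converge in $dt\otimes\PP$-measure to a predictable process $u_i$, no two neurons spike simultaneously, and $N_i$ has intensity $\phi(u_i(t))$ given $W$ and the past spikes;
\item the output of Algorithm~\ref{alg}, run without truncation, has exactly the law of $(N_i)_{i\in S}$ under $\PP$.
\end{enumerate}
\end{theorem}

Property (i) determines $P_W$ for almost every $W$. We do not claim uniqueness among all the processes that satisfy (ii). The proof, in Appendix~\ref{app:infinite}, deduces this quenched statement from the annealed algorithm by running the same network twice.

\section{Illustration}
\label{sec:ill}

We now compare Algorithm~\ref{alg} with methods that start from given weights. We use the following balanced version of the model of \cite{PMR}, with a window length $A>0$:
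\begin{equation}\label{eq:bal}
\begin{gathered}
x_{ij}(t)=N_j([t-A,t))\wedge1,\qquad \phi\text{ satisfies (A2) and }\phi'>0,\\
w_{ij}=a_{ij}\xi_{ij},\qquad a_{ij}\ge0,\qquad a_{ii}=0,\qquad \sum_ja_{ij}^2\le\sigma^2 .
\end{gathered}
\end{equation}
The $a_{ij}$ are deterministic and the $\xi_{ij}$ are independent fair signs. Assumption (A3) holds with $\Gamma=1\vee\sigma^2$. So the expected cost of Algorithm~\ref{alg} for one neuron is bounded in terms of $\phi$, $\sigma$ and $T$ alone.

By a \emph{quenched sampler} we mean a randomized procedure that knows everything except the signs, reads signs one at a time in an adaptive order, stops almost surely and returns a spike train. It is \emph{exact} for neuron $i$ if, for almost every $W$, its output has the law of $N_i$ under $P_W$.

\begin{theorem}\label{thm:lower}
In the model \eqref{eq:bal} there are $c,\varepsilon_0>0$, depending only on $\phi,\sigma,A,T$, with the following properties.
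\begin{enumerate}[(i)]
\item An exact quenched sampler for neuron $i$ reads on average at least $c\sum_ja_{ij}$ signs.
\item If the network is an infinite tree in which each neuron has its $K$ children as inputs, with $a_{ij}=\sigma/\sqrt K$, then an exact quenched sampler reads on average at least $c\,e^{c\sqrt K}$ signs.
\item Let $\I=\{0,\dots,K\}$ with $K\ge2$, and $a_{ij}=\sigma/\sqrt K$ for $i\ne j$. Suppose that the total variation distance between the output of a quenched sampler and the law of $N_0$ under $P_W$ has mean at most $\varepsilon_0$ over $W$. Then the sampler reads on average at least $cK^2$ signs.
\end{enumerate}
\end{theorem}

In case (iii), thinning simulates the whole network in order $K^2$ operations. So for given weights, and up to a constant, nothing is saved by asking for one neuron only. For the annealed law, the cost is bounded in $K$. The proof is in Appendix~\ref{app:lower}.

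In infinite networks thinning can fail altogether. Let $N^\Lambda$ be the truncated network obtained by the thinning of Section~\ref{sec:model}, with the same weights, candidates and uniform variables for every $\Lambda$. Let $a_i(n)$ be the $n$-th largest term of $(a_{ij})_j$.

\begin{theorem}\label{thm:thinning}
Consider the model \eqref{eq:bal} with $\I$ infinite, and let $a>0$.
\begin{enumerate}[(i)]
\item If $a_i(n)\le a/n$ for all $i,n$, then $\PP(N_i^\Lambda\ne N_i^{\tL})\to0$ as $\Lambda,\tL\uparrow\I$, for every $i$.
\item If $a_i(n)\ge an^{-\vartheta}$ for all $i,n$, with $1/2<\vartheta<1$, then there is $c>0$ such that, for every $i$ and every finite $\Lambda\ni i$,
\[
\liminf_{\tL\uparrow\I}\PP(N_i^\Lambda\ne N_i^{\tL})\ge c .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thinning}. The mechanism behind (ii) is the one identified by van Vreeswijk and Sompolinsky \cite{vVS} in mean-field theory: changing a small fraction of balanced inputs changes their sum by much more than that fraction.

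As an example, take $\I=\mathbb Z^2$ as in \cite{PMR}, with $a_{ij}=|i-j|^{-2\vartheta}$ for $i\ne j$.
\begin{itemize}
\item For $\vartheta>1$ the weights are summable. This is the classical regime.
\item For $\vartheta=1$ thinning still converges, but every exact quenched sampler has infinite expected cost.
\item For $1/2<\vartheta<1$ that cost is infinite too, and thinning does not converge.
\item For $\vartheta\le1/2$ the series $\sum_jw_{ij}$ diverges almost surely.
\end{itemize}
For every $\vartheta>1/2$ the infinite network exists, and Algorithm~\ref{alg} samples its annealed law at finite expected cost.

\section{Conclusion}
\label{sec:concl}

Under (A1) and (A2), the annealed law of one neuron can be simulated exactly and locally as soon as the weights are independent and satisfy the uniform three-series condition. Absolute summability is needed only if the weights are fixed first, and in the model \eqref{eq:bal} it is then necessary for a finite expected cost.

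Our bounds are uniform in the network, but the constants are large and we report no numerical experiment. Three questions remain open. The first is the stationary regime, which \cite{PMR} reaches for small summable weights and which we do not treat. The second is the case of dependent weights, for instance symmetric ones. The third concerns excitatory and inhibitory populations whose mean weights have order $1/\sqrt K$ and cancel only through the dynamics \cite{vVS}. For these, $\Gamma$ grows with $K$.

\appendix

\section{Proofs of Lemma~\ref{lem:levels} and Proposition~\ref{prop:sparse}}
\label{app:sparse}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Let $h$ be a real even Schwartz function whose Fourier transform equals $1$ near $0$ and vanishes outside $[-1,1]$. Let $g_\theta$ be the convolution of $f$ with $\theta h(\theta\,\cdot)$. The moments of $h$ of positive order vanish, so Taylor's formula gives $\|f-g_\theta\|_\infty\le C_0\theta^{-5}$, with $C_0$ proportional to $\|f^{(5)}\|_\infty$.

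Choose $\theta_0\ge1$ with $3C_0\theta_0^{-5}\le\delta$, and put
\[
\theta_\ell=2^\ell\theta_0,\qquad
f_\ell=g_{\theta_0}+\frac{g_{\theta_\ell}-g_{\theta_{\ell-1}}}{\pi_\ell},\qquad
\beta_\ell=\frac{\theta_\ell}{\delta}.
\]
Then $\sum\pi_\ell f_\ell=f$ and $\|f_\ell-f\|_\infty\le(1+\frac{33}{31})C_0\theta_0^{-5}\le\delta$. Bernstein's inequality \cite[Chapter 11]{Boas} states that a bounded function $g$ with spectrum in $[-\theta,\theta]$ satisfies $\|g'\|_\infty\le\theta\|g\|_\infty$. Hence $\|f_\ell^{(r)}\|_\infty\le\theta_\ell^r\le\delta\beta_\ell^r$ for $r\ge1$. Finally $\sum\pi_\ell\beta_\ell^4=31(\theta_0/\delta)^4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
We drop the index $i$ and set
\[
\rho=3B,\qquad L=2\rho^2\Gamma,\qquad m=\lceil18L^2\rceil,\qquad \varepsilon=L/m\le1/4 .
\]

\emph{Step 1: the large weights.} Call $j$ heavy if $\lambda(j)>1/m$, and light otherwise. Let $V_0$ consist of the heavy indices and of the light ones with $|w_j|>1/\rho$. For light $j$,
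\[
q_j:=\PP(|w_j|>1/\rho)\le\rho^2p_j\le L\lambda(j)/2\le1/2 .
\]
Thus $\E|V_0|\le m+L$. We draw $V_0$ and the weights on $V_0$ from their true law. To obtain the light part, draw a Poisson$(L)$ number of indices from $\lambda$, and keep each light draw $j$ with probability $-\log(1-q_j)/(L\lambda(j))\le1$. Each light $j$ is then kept at least once with probability $q_j$, independently of the others. This step costs $O(m)$ on average.

From now on we condition on its outcome. Write $w=z_0+w'$, where $z_0=w\one_{V_0}$. The $w'_j$ are independent, bounded by $1/\rho$, and zero on $V_0$. Let $\mu_j$ and $\nu_j$ be their first and second moments. We have $\rho|w|\le\rho^2w^2$ when $|w|>1/\rho$, and $1-q_j\ge1/2$. Therefore
\begin{equation}\label{eq:cj}
\rho|\mu_j|+\rho^2\nu_j\le2\rho^2p_j\le L\lambda(j)\le\varepsilon\qquad(j\notin V_0).
\end{equation}

\emph{Step 2: an algebra of operators.} Let $\mathcal A$ be the commutative Banach algebra of real formal series $X=\sum_\gamma X_\gamma\partial^\gamma$ with
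\[
\|X\|=\sum_\gamma|X_\gamma|\rho^{|\gamma|}<\infty .
\]
Fix a finite set of coordinates. Consider the Banach space of smooth functions of these coordinates with finite norm $\sup_\gamma B^{-|\gamma|}\|\partial^\gamma F\|_\infty$. On this space each $\partial_j$ has norm at most $B\le\rho$, so $\mathcal A$ acts on it as an algebra of bounded operators. By Taylor's formula, $e^{z\partial_j}$ acts as the translation by $z$ of coordinate $j$.

Put $\Delta_j=\E e^{w'_j\partial_j}-1$, which is zero for $j\in V_0$. Since $\rho|w_j'|\le1$ and $\sum_{k\ge2}1/k!<1$, we have $\|\Delta_j\|\le\rho|\mu_j|+\rho^2\nu_j$. By independence,
\begin{equation}\label{eq:true}
\E F(w)=\Big(\prod_j(1+\Delta_j)\Big)F(z_0),
\end{equation}
and the product converges in $\mathcal A$ by \eqref{eq:cj}.

\emph{Step 3: the sparse vector.} Draw $J$ from $\lambda$. If $\nu_J=0$, which includes the case $J\in V_0$, put $\zeta=0$ and $G=0$. Otherwise draw $\omega$ from the law $w^2\,\PP(w'_J\in dw)/\nu_J$. Put $\chi=1/(m\lambda(J))$ and $r=\chi\nu_J/\omega^2$. Let $\zeta\in\R^{\I}$ vanish outside $J$, with
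\[
\zeta_J=\chi\mu_J+\omega\big(\mathrm{Poisson}(r)-r\big),
\]
and let
\[
G=\chi\mu_J\partial_J+r\big(e^{\omega\partial_J}-1-\omega\partial_J\big).
\]
Summing over the values of the Poisson variable gives $\E(F(\cdot+\zeta)\mid J,\omega)=e^GF$. By \eqref{eq:cj}, $\|G\|\le\chi L\lambda(J)=\varepsilon$. By the choice of $\omega$, $\E(G\mid J)=\Delta_J/(m\lambda(J))$. Hence
\begin{equation}\label{eq:match}
m\,\E G=\sum_j\Delta_j .
\end{equation}
Let $Z$ be the sum of $z_0$ and of $m$ independent copies of $\zeta$, and let $Q=\E e^G\in\mathcal A$. Then $\E F(Z)=Q^mF(z_0)$ for every $F$ in the space of Step 2.

\emph{Step 4: the remainder.} Let $\psi(X)=\log(1+X)-X=\sum_{k\ge2}(-1)^{k-1}X^k/k$. It satisfies $\|\psi(X)\|\le\|X\|^2$ for $\|X\|\le1/2$. Write
\[
Q-1=\E G+Q_2,\qquad Q_2=\sum_{k\ge2}\E(G^k)/k! .
\]
Then $\|Q_2\|\le\varepsilon^2$ and $\|Q-1\|\le2\varepsilon$. By \eqref{eq:match}, the first order terms cancel in
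\begin{equation}\label{eq:Theta}
\Theta:=\sum_j\log(1+\Delta_j)-m\log Q=\sum_j\psi(\Delta_j)-mQ_2-m\psi(Q-1).
\end{equation}
Consequently
\[
\|\Theta\|\le\varepsilon L+m\varepsilon^2+4m\varepsilon^2=6L^2/m\le1/3 .
\]
So $R=\sum_{k\ge1}\Theta^k/k!$ has norm at most $e^{1/3}-1<1/2$, and $\prod_j(1+\Delta_j)=Q^m(1+R)$. Together with \eqref{eq:true}, this yields
\begin{equation}\label{eq:R}
\E F(w)=\E\big(F(Z)+RF(Z)\big).
\end{equation}

\emph{Step 5: drawing one term of $R$.} A \emph{sampler of mass $c$} for $X\in\mathcal A$ is a procedure that returns a pair $(e,\gamma)$ such that $|e|\le1$, $e=0$ if $\gamma=0$, and
\[
X=c\,\E\big(e\,\rho^{-|\gamma|}\partial^\gamma\big).
\]
The mass can be increased by scaling $e$ down. For a sum, one picks a term with probability proportional to its mass, and the masses add. For an expectation of terms with a common mass, one first draws the underlying variable. For a product, one runs the samplers independently, multiplies the $e$'s and adds the $\gamma$'s, and the masses multiply.

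With $\omega$ drawn as in Step 3, we have
\[
\Delta_j=\rho\mu_j\,\frac{\partial_j}{\rho}
+\sum_{k\ge2}\frac{\rho^2\nu_j}{k!}\,\E\big((\rho\omega)^{k-2}\big)\Big(\frac{\partial_j}{\rho}\Big)^k .
\]
This gives a sampler of mass $L\lambda(j)$ for $\Delta_j$. The same expansion gives one of mass $\varepsilon$ for $G$, given $(J,\omega)$.

The estimates of Step 4 apply only the triangle inequality and submultiplicativity to the right-hand side of \eqref{eq:Theta}. The rules above therefore produce a sampler of mass $1/2$ for $R$. In it, the sum over $j$ is handled by one draw from $\lambda$, since $\psi(\Delta_j)$ has a sampler of mass $\varepsilon L\lambda(j)$. There is a fixed number of nested power series, and in each the exponent is drawn from a law with a geometric tail. So the expected cost is bounded by an absolute constant.

Draw $(e,\gamma)$ from this sampler, independently of $Z$. With probability $3^{-|\gamma|}$ put $(\alpha,\eta)=(\gamma,e/2)$, and otherwise put $(\alpha,\eta)=(0,0)$. Since $\rho=3B$, we get $\E(\eta B^{-|\alpha|}\partial^\alpha)=R$. Thus \eqref{eq:R} becomes \eqref{eq:sparse}, first conditionally on Step 1 and then unconditionally. Property (i) is clear, and $\E3^{|\alpha|}\le2$ by construction. Finally $|V|\le|V_0|+m+|\alpha|$, the total expected cost is $O(m)$, and $m=O(\Gamma^2B^4)$.
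\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Call \emph{mark} of a neuron all the randomness used at its first visit. We may suppose that independent marks have been drawn in advance for all neurons. Let $n_i$ be the number of candidates of $i$.

\emph{Proof of (i).} By Lemma~\ref{lem:levels} and convexity, $\E(B^4\mid n_i)\le Cn_i^4$. Moreover $\E n_i^5\le C(1+MT)^5$. So Proposition~\ref{prop:sparse} gives, for a suitable constant in $D$,
\begin{equation}\label{eq:D}
\E(n_i|V_i|)\le D .
\end{equation}
To compute $H_k$, we keep the numbers $\partial^\gamma F_k(Z)$ for $\gamma\le\alpha$ and update them by Leibniz' rule. One update takes $O(|V_i|+3^{|\alpha|})$ operations. We charge each call of \textsc{Advance} to the calling neuron. The work of neuron $i$ is then bounded by a function of its own mark, whose mean is at most $D$ if the constant is large enough. This proves the bound $D|\I|$.

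Suppose that neuron $i$ is waiting to decide on $t_k$. A nested call \textsc{Advance}$(i,t)$ has $t<t_k$ and returns at once. Hence, when a neuron is first visited, the pending calls form a \emph{chain}. A chain of length $r\ge0$ consists of distinct neurons $i_0,\dots,i_r$ with $i_0\in S$, and of times $s_0>\dots>s_{r-1}$, such that $s_k$ is a candidate of $i_k$ and $i_{k+1}\in V_{i_k}$ for $k<r$.

Given $n_i$, the candidates of $i$ are independent uniform points, and they are independent of $V_i$. So the mean number of chains through fixed distinct neurons $i_0,\dots,i_r$ is
\[
\frac1{r!}\prod_{k<r}\E\big(n_{i_k}\one_{i_{k+1}\in V_{i_k}}\big).
\]
We sum over $i_r,i_{r-1},\dots,i_0$ using \eqref{eq:D}, and then over $r$. The mean number of chains is at most $|S|e^D$. Thus finitely many neurons are visited, and the algorithm ends because each candidate is treated once. The number of chains ending at $j$ does not involve the mark of $j$. The mean total work is therefore at most $D|S|e^D$.

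\emph{Proof of (ii).} With the signals $x^\Lambda$, the finite set $\Lambda^+=\Lambda\cup S$ is autonomous, both for the true neurons and for the modified ones. Condition on its candidates and their levels. Almost surely the candidate times are distinct.

Fix an assignment $b$ of decisions to all these candidates. It determines all the signals. So for each $i$ it determines a nonrandom function $F^b_i=F_{n_i}$ by \eqref{eq:F}, and a variable $H_i^b=H_{n_i}$ by \eqref{eq:H}. Both equal $1$ if $n_i=0$.

Each signal depends only on earlier decisions. By the chain rule in chronological order, the true network with weights $W$ produces $b$ with probability $\prod_iF_i^b(w_{i\cdot})$. The rows are independent, and so are the triples. Hence \eqref{eq:B} and \eqref{eq:sparse} give
\[
\E\prod_{i\in\Lambda^+}F_i^b(w_{i\cdot})
=\prod_{i\in\Lambda^+}\E F_i^b(w_{i\cdot})
=\prod_{i\in\Lambda^+}\E H_i^b
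=\E\prod_{i\in\Lambda^+}H_i^b .
\]
Now apply the Forward rule to all the candidates of $\Lambda^+$ in chronological order. Given the triples, \eqref{eq:causal} shows that this produces $b$ with probability $\prod_iH^b_i$, because the ratios $H_k/H_{k-1}$ telescope. Its outcome therefore has the annealed law. By induction on time, Algorithm~\ref{alg} takes the same decisions on the candidates of $\Lambda^+$ that it treats. \qed

\section{Proof of Theorem~\ref{thm:infinite}}
\label{app:infinite}

The set $\mathcal C$ of visited neurons is almost surely finite. It depends on the candidates and the neighborhoods, but not on the signals. On the event $\mathcal C\subset\Lambda$, the outputs with and without truncation coincide. By Theorem~\ref{thm:main}(ii), the annealed laws of $N_S=(N_i)_{i\in S}$ thus converge in total variation to the law of the untruncated output. So (iii) will follow from (i).

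\emph{Two replicas.} Let $E$ be an event involving $N_S$, and let $\Lambda,\tL$ be finite. Define a network on $[0,2T]$ as follows. On $[0,T]$ it uses the signals $x^\Lambda$. On $(T,2T]$ it forgets all earlier spikes, restarts its clock and uses the signals $x^{\tL}$. This network satisfies (A1) and is truncated at $\Lambda\cup\tL$. Given $W$, its two halves are independent. So the annealed probability that both halves realize $E$ is
\[
r(\Lambda,\tL)=\E\big(P_W^\Lambda(E)P_W^{\tL}(E)\big).
\]
Apply Algorithm~\ref{alg} on $[0,2T]$. Its output does not depend on $(\Lambda,\tL)$ once both sets contain the visited neurons. Hence $r(\Lambda,\tL)$ has a limit as $\Lambda,\tL\uparrow\I$, and
\begin{equation}\label{eq:cauchy}
\E\big(P_W^\Lambda(E)-P_W^{\tL}(E)\big)^2=r(\Lambda,\Lambda)+r(\tL,\tL)-2r(\Lambda,\tL)\to0 .
\end{equation}

\emph{The limit law.} Given $W$, a finite network has density $\prod_iL_i$ with respect to independent Poisson processes of rate $M$, where \cite[Chapter VI]{Bre}
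\[
L_i=\prod_{t\in N_i}f(u_i(t))\,\exp\int_0^T\big(M-\phi(u_i(t))\big)\,dt\ \le\ e^{MT}.
\]
Omitting the factors $i\in S$ gives the cavity law $\PP^{\Lambda,S}$, in which the neurons of $S$ accept all their candidates. Thus
\begin{equation}\label{eq:cavity}
\PP^\Lambda\le e^{MT|S|}\,\PP^{\Lambda,S}.
\end{equation}
Under the cavity law, $N_S$ is Poisson and independent of $W$. Moreover the rows indexed by $S$ are independent of the collection of all spike trains.

It follows that $(W,N_S)$ has under $\PP^\Lambda$ a density bounded by $e^{MT|S|}$, with respect to a product measure that does not depend on $\Lambda$. By \eqref{eq:cauchy}, the integrals of these densities over measurable rectangles converge. Being bounded, the densities converge weakly-$*$ in $L^\infty$. The limits are consistent in $S$ and define $\PP$ by Kolmogorov's extension theorem. The $L^2$ limit in \eqref{eq:cauchy} must be $P_W(E)$, which proves (i). Absolute continuity excludes simultaneous spikes.

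\emph{The intensity.} For finite $J$ put $u_i^J(t)=\sum_{j\in J}w_{ij}x_{ij}(t)$, and for any $J$ put $p(J)=\sum_{j\in J}p_{ij}$. If the $x_j\in[-1,1]$ are deterministic, truncating the weights at $1$ gives
\[
\E\Big(\Big|\sum_{j\in J}w_{ij}x_j\Big|\wedge1\Big)\le p(J)+\sqrt{p(J)} .
\]
We apply this under $\PP^{\Lambda,\{i\}}$, conditionally on the spikes. With \eqref{eq:cavity} we get
\begin{equation}\label{eq:tail}
\E^\Lambda\big(|u_i^J(t)|\wedge1\big)\le e^{MT}\big(p(J)+\sqrt{p(J)}\big).
\end{equation}
This bound passes to $\PP$. So $u^J_i$ is Cauchy in $dt\otimes\PP$-measure as $J\uparrow\I$. A sequence converging almost everywhere provides a predictable limit $u_i$.

Let $s<t$. Let $Y$ be a function, bounded by $1$, of $W$ and of finitely many spike trains up to time $s$. Under $\PP^\Lambda$, the intensity of $N_i$ is $\phi(u_i^\Lambda)$. The function $\phi$ is bounded and Lipschitz. For $J\subset\Lambda$, the bound \eqref{eq:tail} applied to $\Lambda\setminus J$ therefore gives
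\[
\Big|\E^\Lambda\Big(Y\Big(N_i((s,t])-\int_s^t\phi(u_i^J(r))\,dr\Big)\Big)\Big|
\le C\big(p(\I\setminus J)+\sqrt{p(\I\setminus J)}\big),
\]
with $C$ independent of $\Lambda$ and $J$. The variable in the expectation involves finitely many spike trains and is integrable under the product measure above. So we may let $\Lambda\uparrow\I$, and then $J\uparrow\I$. We obtain
\[
\E\big(YN_i((s,t])\big)=\E\Big(Y\int_s^t\phi(u_i(r))\,dr\Big).
\]
A monotone class argument ends the proof of (ii). \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\tau_j$ be the first spike of $j$. For $t\le A$, the signal sent by $j$ is $\one_{\tau_j<t}$. Put $\kappa=\frac34\min_{|u|\le3\sigma}\phi'(u)>0$. Let $v=\sum_{l\ne j}w_{il}x_l$, where $x\in\{0,1\}^{\I}$ is deterministic and finitely supported. By Chebyshev's inequality $\PP(|v|\le2\sigma)\ge3/4$, and so
\begin{equation}\label{eq:slope}
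\tfrac12\E\big(\phi(v+a_{ij})-\phi(v-a_{ij})\big)\ge\kappa a_{ij}.
\end{equation}

\begin{lemma}\label{lem:path}
There are $t_*\in(0,A\wedge T]$ and $c_0>0$, depending only on $\phi,\sigma,A,T$, such that for all distinct neurons $i_0,\dots,i_r$,
\[
\E\Big(\one_{\tau_{i_0}<t_*}\prod_{k<r}\xi_{i_ki_{k+1}}\Big)\ge\frac{c_0^{r+1}}{(r+1)!}\prod_{k<r}a_{i_ki_{k+1}} .
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:infinite}(i), it suffices to treat finite networks. Choose $t_*$ so small that
\[
\kappa e^{-Mt_*}-Mt_*\|\phi'\|_\infty\ge\kappa/2 .
\]
Given $W$, the likelihood of the times $(\tau_i\wedge t_*)_i$ is $\prod_i\mathcal L_i$, where
\[
\mathcal L_i=\phi(u_i(\tau_i))^{\one_{\tau_i<t_*}}\exp\Big(-\int_0^{\tau_i\wedge t_*}\phi(u_i(s))\,ds\Big).
\]
The factor $\mathcal L_i$ involves only row $i$ of $W$. Given the times, the rows are therefore independent, and row $i$ has a density proportional to $\mathcal L_i$.

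Suppose that $\tau_i<t_*$. If $\tau_j\ge\tau_i$, then $\mathcal L_i$ does not involve $\xi_{ij}$, and the conditional mean of $\xi_{ij}$ is zero. If $\tau_j<\tau_i$, let $\mathcal L_i^\pm$ be the values of $\mathcal L_i$ for $\xi_{ij}=\pm1$. Let $v$ be the contribution of the other inputs to $u_i(\tau_i)$. Then
\[
\mathcal L_i^+-\mathcal L_i^-\ge e^{-Mt_*}\big(\phi(v+a_{ij})-\phi(v-a_{ij})\big)-2Mt_*\|\phi'\|_\infty a_{ij}.
\]
By \eqref{eq:slope} and $\mathcal L_i\le M$, the conditional mean of $\xi_{ij}$ is at least $\kappa a_{ij}/(2M)$.

The signs in the statement belong to distinct rows. So the conditional mean of the variable in the statement vanishes unless $t_*>\tau_{i_0}>\dots>\tau_{i_r}$. On that event it is at least $(\kappa/2M)^r\prod_ka_{i_ki_{k+1}}$.

The event occurs if each of the $r+1$ neurons has exactly one candidate before $t_*$, these candidates come in the required order, and their uniform variables are below $2\delta$. This has probability $(2\delta Mt_*e^{-Mt_*})^{r+1}/(r+1)!$.
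\end{proof}

Let $Y$ be the indicator that the output of the sampler has a spike before $t_*$. Flipping a sign that is not read does not change the run. Hence, if $\Pi$ is a product of distinct signs and $\xi$ is one of its factors,
\begin{equation}\label{eq:flip}
\E\big(Y\,\Pi\,\one_{\xi\text{ is not read}}\big)=0,
\qquad\text{and so}\qquad \PP(\xi\text{ is read})\ge\E(Y\Pi).
\end{equation}
Lemma~\ref{lem:path} with $r=1$ now gives (i).

For (ii), apply \eqref{eq:flip} to the last sign of each of the $K^r$ paths of length $r$ that start at the simulated neuron. The mean number of signs read is at least
\[
\sum_{r\ge1}\frac{c_0^{r+1}(\sigma\sqrt K)^r}{(r+1)!}\ge c_0\big(e^{c_0\sigma\sqrt K/2}-1\big).
\]

For (iii) we adapt an argument of O'Donnell and Servedio \cite{OS}. Let $X=\sum\xi_{0j}\xi_{jk}$, where the sum is over distinct $j,k\in\{1,\dots,K\}$. Then $\E X^2\le K^2$. Lemma~\ref{lem:path} with $r=2$ gives $\E(\one_{\tau_0<t_*}X)\ge c_1K$ for some $c_1>0$.

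The difference $\E(Y\mid W)-P_W(\tau_0<t_*)$ has $L^2$ norm at most $\sqrt{\varepsilon_0}$. If $\sqrt{\varepsilon_0}\le c_1/2$, the Cauchy--Schwarz inequality gives $\E(YX)\ge c_1K/2$.

Let $X'$ be the sum of those terms of $X$ for which $\xi_{jk}$ is read. By \eqref{eq:flip}, $\E(YX)=\E(YX')$. Given row $0$ and the internal randomness of the sampler, $X'$ is the final value of a martingale that moves by $\pm1$ each time a new one of these signs is read. Thus the mean number of signs read is at least
\[
\E X'^2\ge\big(\E(YX')\big)^2\ge c_1^2K^2/4 . \tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:thinning}}
\label{app:thinning}

Let $x_j$ and $u_j$ be the truncated signal sent by $j$ and the input of $j$ in the network truncated at $\Lambda$. A tilde denotes the same quantities for $\tL$.

\emph{Proof of (i).} For finite $S$, let $\PP^S$ describe the two coupled networks when the neurons of $S$ accept all their candidates. Define the nondecreasing function
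\[
d(t)=\sup_{S,\,i}\ \limsup_{\Lambda,\tL\uparrow\I}\ \PP^S\big(N_i^\Lambda\ne N_i^{\tL}\text{ on }[0,t]\big).
\]
We have to show that $d=0$. Only neurons $i\notin S$ contribute.

Given $W$, the likelihood of the coupled networks on $[0,s)$ is a product over the neurons. On the event that the two spike trains of $i$ agree before $s$, the factor of $i$ is
\[
\prod_{t\in N_i^\Lambda,\,t<s}\big(\phi(u_i(t))\wedge\phi(\tilde u_i(t))\big)\,
\exp\Big(-\int_0^s\phi(u_i)\vee\phi(\tilde u_i)\Big).
\]
This is at most $e^{MT}$ times the factor of $i$ under $\PP^{S\cup\{i\}}$, and the other factors are the same. Disagreements of $i$ occur at rate $|\phi(u_i)-\phi(\tilde u_i)|$. Under $\PP^{S\cup\{i\}}$, row $i$ is independent of the signals. Therefore
\begin{align*}
\PP^S\big(N_i^\Lambda\ne N_i^{\tL}\text{ on }[0,t]\big)
&\le e^{MT}\|\phi'\|_\infty\int_0^t\E^{S\cup\{i\}}|u_i(s)-\tilde u_i(s)|\,ds\\
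&\le e^{MT}\|\phi'\|_\infty\int_0^t\E^{S\cup\{i\}}\Big(\sum_ja_{ij}^2\one_{x_j(s)\ne\tilde x_j(s)}\Big)^{1/2}ds .
\end{align*}
We take the $n$ largest weights out of the square root, and apply Jensen's inequality to the rest. The upper limit of the last expectation, as $\Lambda,\tL\uparrow\I$, is then at most
\[
a\,d(s)(1+\log n)+a\sqrt{d(s)/n}.
\]
Choose $n=\lceil1/d(s)\rceil$ when $d(s)>0$. Fatou's lemma gives
\[
d(t)\le C\int_0^td(s)\log\frac{e}{d(s)}\,ds .
\]
Since $\int_{0}^1dx/(x\log(e/x))=\infty$, Osgood's lemma shows that $d=0$.

\emph{Proof of (ii).} Choose $t_*\in(0,A\wedge T]$ so small that $p_0:=e^{-Mt_*}\ge2^{-(1-\vartheta)/2}$. In particular $p_0>3/4$. Take $\tL\supset\Lambda$ and work on $[0,t_*]$. Call $j\in\tL$ \emph{fresh} if $x_j=\tilde x_j=0$, and \emph{damaged} if $x_j\ne\tilde x_j$.

Given $W$, the pair $(x,\tilde x)$ is a finite Markov chain in which one neuron changes at a time. The rates of neuron $j$ involve only row $j$. We work in the filtration of $(x,\tilde x)$, which does not reveal $W$. As in Lemma~\ref{lem:path}, the rows are conditionally independent. If $j\in\Lambda$ is fresh at time $t$, the conditional density of its row is proportional to $\exp(-\int_0^t\phi(u_j)\vee\phi(\tilde u_j))$. So this density is at least $p_0$.

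If $l$ is damaged, flipping $\xi_{jl}$ changes exactly one of $u_j$ and $\tilde u_j$. By the triangle inequality and \eqref{eq:slope}, the mean of $|\phi(u_j)-\phi(\tilde u_j)|$ under the original law of row $j$ is then at least $\kappa a_{jl}$. Hence the rates in this filtration satisfy the following.
\begin{itemize}
\item A fresh $j\in\Lambda$ becomes damaged at rate at least $p_0\kappa a_{jl}$ whenever $l$ is damaged.
\item A fresh $j\in\tL\setminus\Lambda$ becomes damaged at rate at least $2\delta M$, and then stays damaged.
\item A damaged neuron ceases to be damaged at rate at most $M$.
\end{itemize}

Let $S_k(j)$ be the set of the $2^k$ strongest inputs of $j$, chosen increasing in $k$. Fix a large integer $k_1$, and suppose that $\tL$ contains $S_{k_1}(j)$ for all $j\in\Lambda$. Call a set \emph{clean} if it has no damaged neuron. For $k\le k_1$ put
\[
q_k(t)=\max_{j\in\Lambda}\PP\big(S_k(j)\text{ is clean at time }t\big).
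\]
Let $c_2=\min(p_0\kappa a/2,\,2\delta M)$ and $r_k=c_22^{(1-\vartheta)k}$.

Take $k<k_1$, $j\in\Lambda$ and $S=S_k(j)$. Let $h(t)$ be the probability that $S$ is clean at time $t$. The set can become clean only when it has a single damaged neuron, hence at rate at most $M$. So for almost every $t$,
\[
h'(t)\le M-c_22^{-\vartheta k}\sum_{l\in S}\big(\PP(S\text{ is clean and }l\text{ is fresh at }t)-q_{k+1}(t)\big).
\]
The neurons of $S$ with no candidate before $t_*$ are fresh. Their number is binomial, with mean $2^kp_0$ and variance at most $2^k$. The sum of the probabilities above is thus at least $2^kp_0h(t)-2^{k/2}$. This gives
\begin{equation}\label{eq:ode}
h'(t)\le M-r_k\big(p_0h(t)-2^{-k/2}-q_{k+1}(t)\big).
\end{equation}

Let $s_k=\sum_{n\ge k}r_n^{-1/2}$, and consider only those $k$ for which $s_k\le t_*/2$. Put $\bar q_k=\sup_{s_k\le t\le t_*}q_k(t)$. Integrating \eqref{eq:ode} from time $s_{k+1}$, we find
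\[
\bar q_k\le e^{-p_0\sqrt{r_k}}+p_0^{-1}\big(\bar q_{k+1}+2^{-k/2}+M/r_k\big)
\le p_0^{-1}\bar q_{k+1}+C2^{-(1-\vartheta)k}.
\]
By the choice of $t_*$, iterating this bound yields
\[
\bar q_k\le C'2^{-(1-\vartheta)k}+p_0^{-k_1}\bar q_{k_1},
\]
where $C'$ does not depend on $\Lambda$, $\tL$ or $k_1$.

A neuron of $\tL\setminus\Lambda$ is damaged once it has had a candidate with $U\le2\delta$. Hence
\[
\bar q_{k_1}\le\exp\big(-2\delta Ms_{k_1}(2^{k_1}-|\Lambda|)\big).
\]
Since $2^{k_1}s_{k_1}$ grows exponentially in $k_1$, we get $p_0^{-k_1}\bar q_{k_1}\to0$. We can therefore fix $k$, independently of $\Lambda$, such that $\bar q_k\le1/4$ for all sufficiently large $\tL$.

At each time in $[t_*/2,t_*]$, with probability at least $p_0-1/4\ge1/2$, neuron $i$ is fresh and $S_k(i)$ is not clean. In that case $i$ becomes damaged at rate at least $c_22^{-\vartheta k}$. It leaves the fresh state at most once. So it becomes damaged with probability at least $c_22^{-\vartheta k}t_*/4$, and then $N_i^\Lambda\ne N_i^{\tL}$. \qed

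\end{document}
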